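# CENTRAL LIMIT THEOREMS FOR FREQUENTLY BRANCHING PARTICLE FILTERS: CONSTANT POPULATION SIZE AND MEASURABLE SENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear filter is approximated by weighted particles which start from $n$ independent samples and branch every $\delta_n$ units of time. Crisan and Xiong proved a central limit theorem for $\delta_n=n^{-2\alpha}$, $0<\alpha<1$, with independent offspring numbers and smooth bounded coefficients. They left open the mechanism that keeps the population size constant. For $\delta_n\to0$ and $n\sqrt{\delta_n}\to\infty$, we prove a central limit theorem conditional on the observation. It covers independent branching, and constant size branching run in either of two random orders. For the uniformly random order we assume that $n\delta_n$ has a limit in $[0,\infty]$, and the variance formula has a transition at $\alpha=1/2$. The signal coefficients under the reference measure are locally Lipschitz with linear growth. The sensor may be any bounded Borel function, or belong to a class of unbounded functions that covers the Kalman–Bucy model. For bounded Lipschitz coefficients and a nondegenerate sensor, we also show that if $\delta_n\to0$ and $n\sqrt{\delta_n}\not\to\infty$, then no coupling of the minimal variance offspring laws approximates the unnormalized filter consistently.

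*2020 Mathematics Subject Classification.* Primary: 60G35; Secondary: 60F17, 60H15, 65C35.

*Key words and phrases.* Nonlinear filtering, Zakai equation, branching particle system, central limit theorem.

## 1. Introduction

A particle filter controls the spread of its weights by replacing each particle, from time to time, with a random number of copies. When these corrections become frequent, their noise dominates the error. Crisan and Xiong [11] identified the limit of this noise for particles that branch independently. They left open its behaviour for the constant size mechanism of [8], whose offspring numbers are dependent. We study both mechanisms here, under much weaker regularity assumptions. We first describe the model.

Let $H$ be a separable Hilbert space. Under a reference probability $P$, let $X_0$ have law $\pi_0$ on $\mathbb R^d$, let $B$ be a $d$-dimensional Brownian motion, and let $Y$ be an $H$-cylindrical Brownian motion, the three being independent. The signal and its likelihood are
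$$X_t=X_0+\int_0^t\sigma(X_s)dB_s+\int_0^t\tilde b(X_s)ds+\int_0^tc(X_s)dY_s,\tag{1.1}$$
$$M_t=\exp\Big(\int_0^th(X_s)dY_s-\frac12\int_0^t|h(X_s)|_H^2ds\Big).$$
Under the physical measure $dP_0=M_t\,dP$, the process $Y$ is the observation and the signal has drift $b=\tilde b+\langle c,h\rangle_H$. The unnormalized filter and the optimal filter are
$$\langle V_t,f\rangle=\mathbb E(M_tf(X_t)\mid Y),\qquad \pi_t=V_t/\langle V_t,1\rangle .$$
We make the following assumption.

**(H):** *The maps $\sigma,\tilde b,c$ are locally Lipschitz with linear growth, $h:\mathbb R^d\to H$ is Borel, and one of the following holds.*

- **(H1)** *$h$ is bounded.*
- **(H2)** *$h=h_1+h_2$, where $h_1$ is Lipschitz with values in a finite-dimensional subspace and $h_2$ is bounded. Moreover $\sigma$ and $c$ are bounded, and $\int e^{\kappa|x|^2}\pi_0(dx)<\infty$ for some $\kappa>0$.*

Next we describe the particles. Put $\delta=\delta_n\le1$, $t_j=j\delta$ and $N=n\sqrt\delta$. We start from $m_0=n$ independent samples of $\pi_0$. During $[t_{j-1},t_j)$ there are $m_{j-1}$ particles $X^i$. They solve (1.1) with the common $Y$ and independent Brownian motions $B^i$. Let $a_j^i(t)$ be the value of $M_t/M_{t_{j-1}}$ along particle $i$, let $\bar a_j$ be the average of the $a^i_j(t_j)$, and set
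$$w_j^i=a_j^i(t_j)/\bar a_j,\qquad \eta_j=\bar a_1\cdots\bar a_j,\qquad \eta_0=1.$$
At time $t_j$, particle $i$ is replaced by $\xi_j^i$ copies, where, given the past,
$$\xi_j^i\in\{[w_j^i],[w_j^i]+1\}\quad\text{and}\quad \xi_j^i\text{ has mean }w_j^i.\tag{1.2}$$
Here $[x]$ and $\{x\}$ denote the integer and fractional parts. Some $w_j^i$ is at least one, so the population survives. The approximations are
$$V_t^n=\frac{\eta_{j-1}}n\sum_{i=1}^{m_{j-1}}a_j^i(t)\delta_{X_t^i}\quad(t_{j-1}\le t<t_j),\qquad \pi_t^n=\frac{V_t^n}{\langle V_t^n,1\rangle}.$$

The constant size mechanism of [8] (see also [1, Section 9.2.1]) is *sequential*. List the weights as $w_1,\dots,w_n$, put $u_k=\{w_1+\dots+w_k\}$, and let
$$p_k=\frac{u_k-u_{k-1}}{1-u_{k-1}}\ \text{ if }u_k\ge u_{k-1},\qquad p_k=\frac{u_{k-1}-u_k}{u_{k-1}}\ \text{ otherwise}.$$
Start from $\beta_0=0$. Independently for each $k$, step $k$ is a *reset* with probability $p_k$. At a reset put $\beta_k=1_{\{u_k\ge u_{k-1}\}}$, and otherwise put $\beta_k=\beta_{k-1}$. The offspring numbers are defined by
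$$\xi_1+\dots+\xi_k=[w_1+\dots+w_k]+\beta_k.$$
By induction $\mathbb E\beta_k=u_k$. Hence (1.2) holds and the total is $n$. The joint law depends on the order of the list, which must therefore be specified. We consider three mechanisms.

- **(Ind)** The offspring numbers are conditionally independent, as in [11].
- **(Ran)** The sequential mechanism is run in a uniformly random order, drawn afresh at each branching time.
- **(Par)** The sequential mechanism is run first through the particles with $w_i>1$ and then through the others, each block in a fresh uniformly random order.

The condition on the step is as follows.

**(S):** *$\delta\to0$ and $N\to\infty$. For (Ran), in addition, $n\delta\to\lambda\in[0,\infty]$.*

Our main results are Theorems 5.2 and 5.3. Under (H) and (S), the error $U^n=\sqrt N(V^n-V)$ converges to a process which is Gaussian given $Y$. Its covariance is built from the following functional. For a law $\mu$ of a real pair $(z,\psi)$, put $g=z-\mu(z)$ and
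$$\Gamma(\mu)=\begin{cases}\mu(|g|\psi^2)&\text{for (Ind)},\\[1mm] \mu(|g|\psi^2)-\dfrac{\mu(|g|\psi)^2}{\mu|g|}+\vartheta\,\dfrac{\mu(g\psi)^2}{\mu|g|}&\text{for (Ran) and (Par)},\end{cases}\tag{1.3}$$
with $\Gamma(\mu)=0$ if $\mu|g|=0$. For (Par), $\vartheta=-1$. For (Ran), $\vartheta=\theta(\lambda\mu(g^2))$, where
$$\theta(v)=\frac13+\frac4{\pi^2}\sum_{l\ge1}\frac1{l^2}\int_0^1e^{-2\pi^2l^2vx(1-x)}dx .$$
Note that $\theta(0)=1$ and $\theta(\infty)=1/3$. When $\delta=n^{-2\alpha}$, the coefficient for (Ran) is thus $1/3$ for $\alpha<1/2$ and $1$ for $\alpha>1/2$. The variance for (Par) never exceeds that for (Ind), whereas the variance for (Ran) can be strictly larger.

For (Ind), the limit equation is that of [11, Theorem 4.3]. That theorem assumes bounded coefficients with $[d/2]+5$ bounded derivatives. We need no derivatives of the sensor, we allow unbounded coefficients, and the finite-dimensional convergence holds conditionally on $Y$ and for Borel test functions. Theorem 4.4 shows that, for bounded Lipschitz coefficients and a sensor which is not $\pi_0$-a.s. constant, the condition $N\to\infty$ cannot be dropped for any joint law satisfying (1.2).

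Three restrictions should be noted. We use independent initial samples, the basic example of condition (I) in [11]. We work with test functions and tempered distributions instead of the weighted space used there. For other orders of the sequential mechanism, such as the order inherited from the parents, we prove an error bound of order $N^{-1/2}$ but do not identify a limit.

Among related results, Crisan [7] found exact mean square rates for independent branching. Xiong and Zeng [20] obtained a central limit theorem at rate $\sqrt n$ for a model with counting observations. In the central limit theorems of [9], [10], [13] and [14], the resampling times do not become dense. Chopin, Singh, Soto and Vihola [5] let the step tend to zero with $n$ fixed and weights $1+O(\delta)$. The idea of splitting the list at the mean weight, used in (Par), is theirs. In survey sampling the sequential mechanism is Chromy's method [6]. Chauvet [4] identified it with ordered pivotal sampling and deduced a central limit theorem for a single draw with inclusion probabilities bounded away from one. Here these probabilities accumulate at zero and one, and the number of draws diverges.

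Our proof fixes the observation path and uses the usual martingale decomposition for Feynman–Kac particle systems [12], in place of the backward SPDE of [11]. Section 2 contains an integrability estimate and an averaging lemma for the weights. Section 3 computes the variance of one branching step, which is the main new calculation. Section 4 deals with the convergence of $V^n$, and Section 5 with its fluctuations. The letter $K$ stands for constants that may change from line to line.

## 2. Preliminary results

Assume (H). Fix $T>0$, put $J=[T/\delta]+1$, and consider all processes on $[0,T+1]$. Let $\mathsf Q$ be the law of $(X_0,B)$, let $(\mathcal B_t)$ be its completed filtration, and let $\|\cdot\|_p$ be the norm of $L^p(\mathsf Q)$. For almost every value $y$ of $Y$, the processes $X$ and $M$ are continuous and $\mathcal B_t$-adapted, and $\langle V_t,f\rangle=\mathsf Q(M_tf(X_t))$.

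A Borel function $f$ with values in a separable Hilbert space is called *admissible* if $\sup_t|f(X_t)|\le f^*$ for a random variable $f^*$ having all moments under $P$. Bounded functions are admissible. Under (H2), so are functions of polynomial growth, by the first step of the next proof. In particular $h$ is admissible.

**Lemma 2.1.** *Let $R=\sup_{s\le t\le T+1}M_t/M_s$. For almost every $y$, $\|R\|_p<\infty$ for all $p<\infty$.*

*Proof.* Under (H1), both $\sup M$ and $\sup M^{-1}$ have all moments under $P$.

Assume (H2) and put $X^*=\sup_t|X_t|$. Gronwall's lemma and the exponential martingale inequality give $\mathbb Ee^{\kappa'X^{*2}}<\infty$ for some $\kappa'>0$. By Novikov's criterion on short intervals, this also shows that $M$ is a martingale.

Fix $p$ and a grid of mesh $\Delta$. Let $k_s$ be $h_1(X)$ evaluated at the last grid point before $s$, and let $I=\int(h(X_s)-k_s)dY_s$. The largest oscillation of $X$ over a cell is at most $K\Delta(1+X^*)+\omega$, where
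$$P(\omega>x)\le K\Delta^{-1}e^{-x^2/(K\Delta)}.$$
Hence $\mathbb E\exp(64p^2\langle I\rangle_{T+1})<\infty$ for small $\Delta$. Each of the variables $\sup(\pm I-8p\langle I\rangle)$ exceeds $x$ with probability at most $e^{-16px}$. The Cauchy–Schwarz inequality then gives $\mathbb E\exp(4p\sup|I|)<\infty$.

The integral $\int k\,dY$ is a finite sum involving finitely many coordinates of $Y$, so it is bounded by $K(y)(1+X^*)$. Therefore
$$R^p\le\exp\Big(2p\sup_t\Big|\int_0^th(X_s)dY_s\Big|\Big)\le K(y)\,e^{\kappa'X^{*2}/2}\,e^{2p\sup|I|}.$$
The product of the two exponentials is $P$-integrable, and Fubini's theorem finishes the proof. □

It follows that $s\mapsto M_s$ is continuous in every $L^p(\mathsf Q)$. Define
$$a_j=M_{t_j}/M_{t_{j-1}},\qquad z_j=(a_j-1)/\sqrt\delta .$$
Let $G$ be a standard cylindrical Gaussian vector of $H$ on an auxiliary space, with expectation $\mathbb E_G$. We write $\mathcal W_p$ for the Wasserstein distance. Convergence in $\mathcal W_p$ means weak convergence together with convergence of the $p$-th moments.

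**Lemma 2.2.** *Suppose that $\delta\to0$. Let $\rho_n$ be the measure on $[0,T+1]\times L^{12}(\mathsf Q)$ with mass $\delta$ at each point $(t_j,z_j)$, $1\le j\le J$. Every subsequence has a further subsequence along which, for almost every $y$,*
$$\sup_n\ \delta\sum_{j\le J}\|z_j\|_{12}^{12}<\infty\tag{2.1}$$
*and $\rho_n$ converges weakly to the measure*
$$\rho(F)=\int_0^T\mathbb E_GF\big(s,\langle h(X_s),G\rangle_H\big)ds .$$

*Proof.* It suffices to show that, after normalization, $\rho_n\to\rho$ in $\mathcal W_{12}$ in probability. For a predictable $H$-valued process $k$, put $z_j(k)=\delta^{-1/2}\int_{t_{j-1}}^{t_j}k_sdY_s$. We write $z_j(h)$ when $k=h(X)$. The inequality $|e^x-1-x|\le x^2(1\vee e^x)$ gives
$$|z_j-z_j(h)|\le K\sqrt\delta\,R\,\big(1+z_j(h)^2+h^{*4}\big).$$
By the Burkholder–Davis–Gundy inequality, every moment of $z_j(h)$ is bounded uniformly in $j$ and $n$. Lemma 2.1 and the Cauchy–Schwarz inequality under $\mathsf Q$ now show that $\delta\sum_j\|z_j-z_j(h)\|_{12}^{12}\to0$ in probability. We also have
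$$\mathbb E\,\delta\sum_{j\le J}\|z_j(k)\|_{12}^{12}+\mathbb E\int_0^T\mathbb E_G\|\langle k_s,G\rangle_H\|_{12}^{12}ds\le K\,\mathbb E\int_0^{T+1}|k_s|_H^{12}ds .$$
By density, we may therefore replace $h(X)$ by a bounded adapted step process $k$, with deterministic jump times and values in a finite-dimensional subspace.

For such a process, $z_j(k)=\langle k_{t_j},G_j\rangle_H$ with $G_j=(Y_{t_j}-Y_{t_{j-1}})/\sqrt\delta$, apart from a bounded number of negligible indices. Only finitely many coordinates of $G_j$ matter. By the law of large numbers, the empirical law of $(t_j,G_j)$ converges in $\mathcal W_{12}$, in probability, to the product of the uniform law on $[0,T]$ and the Gaussian law. For each $y$, the map $(s,G)\mapsto(s,\langle k_s,G\rangle_H)$ has linear growth and is continuous off finitely many values of $s$. The image laws therefore converge in $\mathcal W_{12}$. □

## 3. The variance of one branching step

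In this section $w_1,\dots,w_m>0$ and $\psi_1,\dots,\psi_m$ are deterministic, $\sum w_i=m$, and
$$\Xi=\sum_i(\xi_i-w_i)\psi_i.$$
For the sequential mechanism, the definition gives
$$\beta_k-u_k=(1-p_k)(\beta_{k-1}-u_{k-1})+\Delta_k,\tag{3.1}$$
where $\Delta_k=\xi_k-\mathbb E(\xi_k\mid\xi_1,\dots,\xi_{k-1})$. These martingale differences have variances
$$v_k=(1-p_k)|u_k-u_{k-1}|\le\operatorname{Var}\xi_k=\{w_k\}(1-\{w_k\})\le|w_k-1|.\tag{3.2}$$

The next lemma is an instance of Shao's comparison argument for negatively associated variables [19]. We include the short proof.

**Lemma 3.1.** *For (Ind), and for the sequential mechanism in any order,*
$$\mathbb E\Xi^2\le2\sum|w_i-1|\psi_i^2,\qquad \mathbb E\Xi^4\le24\Big(\sum|w_i-1|\psi_i^2\Big)^2+8\sum|w_i-1|\psi_i^4 .$$

*Proof.* Split $\psi$ into its positive and negative parts. It suffices to treat $\psi\ge0$, with constants $1$, $3$ and $1$. For independent variables these bounds follow from (3.2) and $|\xi_i-w_i|\le1$.

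Consider the sequential mechanism. With the later resets fixed, changing $\beta_k$ from $0$ to $1$ can only lower $\xi_{k+1},\dots,\xi_n$. Also, by (3.1),
$$\operatorname{Cov}(\xi_k,\beta_k)=u_k(1-u_k)-(1-p_k)u_{k-1}(1-u_{k-1}).$$
This equals $(1-u_k)(u_k-u_{k-1})$ if $u_k\ge u_{k-1}$ and $u_k(u_{k-1}-u_k)$ otherwise, so it is nonnegative. By the Markov property, $\xi_k$ has nonpositive covariance with every nondecreasing function of the later offspring numbers.

Now replace $\xi_1,\xi_2,\dots$ successively by independent copies, and let $\varphi$ be convex. On the two values of $\xi_k$, the quantity $\varphi(\Xi)$ is affine in $\xi_k$, with a slope that is nondecreasing in the later offspring numbers. So no replacement decreases $\mathbb E\varphi(\Xi)$. Take $\varphi(x)=x^2$ and $\varphi(x)=x^4$. □

Note that $|\Gamma(\mu)|\le2\mu(|g|\psi^2)$ by the Cauchy–Schwarz inequality. Hence $\Gamma$ is continuous in $\mathcal W_4$, including at laws with $\mu|g|=0$.

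**Proposition 3.2.** *Assume (S), and put $\varepsilon=\sqrt\delta$ and $w_i=1+\varepsilon g_i$. Suppose that $m/n\to1$, with $m=n$ for (Ran) and (Par). If the empirical law of the pairs $(g_i,\psi_i)$ converges to $\mu$ in $\mathcal W_4$, then $N^{-1}\mathbb E\Xi^2\to\Gamma(\mu)$.*

*Proof.* For (Ind), use $|x|-x^2\le\{x\}(1-\{x\})\le|x|$.

For the other mechanisms, Lemma 3.1 settles the case $\mu|g|=0$ and allows us to truncate $\psi$. Adding a constant to $\psi$ changes neither $\Xi$ nor $\Gamma$. So we assume that $\mu|g|>0$ and $0\le\psi\le K$. Since $\mu(g)=0$, we have $\mu(g^\pm)=\mu|g|/2$. Put
$$\bar\psi_\pm=\mu(g^\pm\psi)/\mu(g^\pm).$$

From now on indices refer to the randomly ordered list, and $s_k=\varepsilon(g_1+\dots+g_k)$, so that $u_k=\{s_k\}$. By (3.1), $\xi_k-w_k=\Delta_k-p_k(\beta_{k-1}-u_{k-1})$. Iterating (3.1) gives $\Xi=\sum_k\Delta_k(\psi_k-\phi_k)$, where
$$\phi_k=\sum_{l>k}P_{kl}\,p_l\psi_l,\qquad P_{kl}=\prod_{k<i<l}(1-p_i).$$
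The weights $P_{kl}p_l$, $l>k$, add up to at most one. Let $k$ be uniform on $\{1,\dots,n\}$ and independent of the order, and write $u=u_k$. Then
$$N^{-1}\mathbb E\Xi^2=\mathbb E\big[\varepsilon^{-1}v_k(\psi_k-\phi_k)^2\big].\tag{3.3}$$
By (3.2) the integrand is at most $K|g_k|$, so it is uniformly integrable.

For (Ran), we regard the whole list as one block. For (Par), the Cauchy–Schwarz inequality shows that both blocks have size of order $n$. We pass to a subsequence along which their proportions converge. We will use repeatedly that sampling without replacement gives a sum no larger a variance than sampling with replacement.

*Step 1: the law of $u$.* We claim that
$$\varepsilon^{-1}\min(u,1-u)\to\infty\quad\text{in probability},\tag{3.4}$$
and that, for (Ran),
$$\mathbb E(2u-1)^2\to\theta(\lambda\mu(g^2)).\tag{3.5}$$

For (Ran), it suffices to study deterministic indices with $k/n\to x\in(0,1)$ and then to integrate over $x$. The empirical fourth moments are bounded, so Hájek's central limit theorem for sampling without replacement [15] applies. It states that $n^{-1/2}(g_1+\dots+g_k)$ converges to a centred normal law of variance $x(1-x)\mu(g^2)$. If $\lambda=0$, it follows that $s_k\to0$ and $|s_k|/\varepsilon\to\infty$ in probability. If $0<\lambda<\infty$, then $s_k$ converges to a centred normal law of variance $\lambda x(1-x)\mu(g^2)$.

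If $\lambda=\infty$, pair the positions $i$ and $k+i$ for $i\le k\wedge(n-k)$. Exchanging the entries of each pair independently, with probability $1/2$, preserves the law of the list. Thus, for every integer $l\ne0$,
$$|\mathbb Ee^{2\pi\mathrm il s_k}|\le\mathbb E\prod_i\big|\cos\big(\pi l\varepsilon(g_i-g_{k+i})\big)\big| .$$
Distinct pairs are asymptotically independent, and $g$ is not constant under $\mu$. By Chebyshev's inequality there is $\kappa>0$ such that, with probability tending to one, at least $\kappa n$ of the differences have modulus in $[\kappa,1/\kappa]$. The product is then at most $e^{-n\varepsilon^2/K}$, which tends to zero. So $u$ is asymptotically uniform.

In all three cases (3.4) follows. So does (3.5), because
$$(2\{s\}-1)^2=\frac13+\frac4{\pi^2}\sum_{l\ge1}\frac{\cos2\pi ls}{l^2}.$$

For (Par), fix $r>0$ and a large integer $l$. Call an index $i$ good if $i+l$ is in the same block and $|s_{i+l}-s_i|>2r\varepsilon$. By Chebyshev's inequality, $k$ is good with probability at least $1-K/l-o(1)$. The sequence $s_i$ is monotone on each block. Hence, for any given integer, a block contains at most $l$ good indices $i$ with $s_i$ within $r\varepsilon$ of that integer. Since $\max|s_i|\le KN$, there are $O(lN)=o(n)$ such indices in all. Letting $l\to\infty$ proves (3.4).

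Since $g_k$ is tight, (3.4) implies
$$\varepsilon^{-1}v_k-|g_k|\to0\quad\text{in probability}.\tag{3.6}$$

*Step 2: a local law of large numbers.* For (Ran), put $\ell=u(1-u)/\varepsilon$. For (Par), put $\ell=(1-u)/\varepsilon$ if $k$ is in the first block and $\ell=u/\varepsilon$ otherwise. Then $\ell\to\infty$ in probability, and $\ell\le1/\varepsilon=o(n)$.

Let $\chi$ be one of $g^\pm$, $g^\pm\psi$, and let $\bar\chi$ be its limiting average over the block of $k$. Condition on $k$ and on the first $k$ entries, which determine $\ell$. The rest of the block is in uniformly random order. In probability, its size is of order $n$, its average of $\chi$ tends to $\bar\chi$, and its average of $\chi^2$ is bounded. Chebyshev's inequality and monotonicity in $r$ give, for every $r_0$,
$$\sup_{r\le r_0}\Big|\frac1\ell\sum_{k<l\le k+r\ell}\chi_l-r\bar\chi\Big|\to0\quad\text{in probability}.\tag{3.7}$$
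We call $\{l:k<l\le k+r_0\ell\}$ the window.

*Step 3: the order (Par).* Take $\chi=|g|$ and $r_0<1/\bar\chi$. By (3.7), with probability tending to one $s_l$ crosses no integer in the window. The product $P_{kl}$ then telescopes, and $P_{kl}p_l=|g_l|/\ell$ there. These weights have total mass $r_0\bar\chi+o_P(1)$. They contribute $r_0\bar\chi\bar\psi_\pm+o_P(1)$ to $\phi_k$, the sign being that of the block. Letting $r_0\uparrow1/\bar\chi$ shows that $\phi_k-\bar\psi_\pm\to0$ in probability. By (3.6), the limit of (3.3) is
$$\mu\big(g^+(\psi-\bar\psi_+)^2\big)+\mu\big(g^-(\psi-\bar\psi_-)^2\big).$$
Since $\bar\psi_\pm=(\mu(|g|\psi)\pm\mu(g\psi))/\mu|g|$, this is (1.3) with $\vartheta=-1$.

*Step 4: the order (Ran).* The means of $g^+$ and $g^-$ agree. So (3.7) gives $s_l-s_k=o_P(u(1-u))$, uniformly in the window. Consequently, again uniformly,
$$p_l=(1+o_P(1))\,\ell^{-1}\big(ug_l^++(1-u)g_l^-\big).$$
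Put
$$\bar\phi(u)=u\bar\psi_++(1-u)\bar\psi_-=\frac{\mu(|g|\psi)+(2u-1)\mu(g\psi)}{\mu|g|}.$$
By (3.7), the partial sums of $p_l(\psi_l-\bar\phi(u))$ in the window are uniformly $o_P(1)$. As $P_{kl}$ is monotone in $l$, summation by parts shows that the sum of $P_{kl}p_l(\psi_l-\bar\phi(u))$ over the window is $o_P(1)$. The weights $P_{kl}p_l$ in the window have mass at least
$$1-e^{-\sum p_l}=1-e^{-r_0\mu|g|/2}+o_P(1).$$
Letting $r_0\to\infty$, we obtain $\phi_k-\bar\phi(u)\to0$ in probability.

It remains to separate $u$ from $(g_k,\psi_k)$. Generate the list from a preliminary uniform list by exchanging position $k$ with an independent uniform position. Then $(g_k,\psi_k)$ is independent of the value $u'$ of $u$ computed from the preliminary list. The exchange moves $s_k$ by $O_P(\varepsilon)$, so $u-u'\to0$ in probability by (3.4). Therefore (3.3) equals
$$\mathbb E\,\mu\big(|g|(\psi-\bar\phi(u'))^2\big)+o(1).$$
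Expanding the square and using (3.5) gives (1.3). □

## 4. Convergence of $V^n$

Up to and including Theorem 4.3, we assume that $\delta\to0$ and $N\to\infty$. The mechanism is either (Ind) or sequential, in any order chosen before the resets are drawn. We pass to a subsequence as in Lemma 2.2 and fix $y$ outside a null set. We write $P^y$ and $\mathbb E^y$ for the law of the particles given $Y=y$. Constants may depend on $y$.

Let $\mathcal H_j$ be the history of the particles just before the branching at $t_j$. Each particle inherits the starting point and the Brownian increments of its ancestors. A $\mathcal B_{t_j}$-measurable variable $\Phi$ thus has a value $\Phi^i$ on the $i$-th line of descent. Put
$$\Lambda_j(\Phi)=\frac{\eta_{j-1}}n\sum_{i=1}^{m_{j-1}}\Phi^i,\qquad D_j(\Phi)=\frac{\eta_j}n\sum_{i=1}^{m_{j-1}}(\xi_j^i-w_j^i)\Phi^i .$$
By (1.2), $\mathbb E^y(\Lambda_{j+1}(\Phi)\mid\mathcal H_j)=\Lambda_j(a_j\mathsf Q(\Phi\mid\mathcal B_{t_j}))$ for nonnegative $\mathcal B_{t_{j+1}}$-measurable $\Phi$. Induction gives
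$$\mathbb E^y\Lambda_j(\Phi)=\mathsf Q(M_{t_{j-1}}\Phi).\tag{4.1}$$
In particular, $\mathsf Q$-null sets play no role.

For $Z\in L^1(\mathsf Q)$, write
$$Z_j=\mathsf Q(Z\mid\mathcal B_{t_j}),\qquad e_j=\frac{Z_j-Z_{j-1}}{M_{t_{j-1}}},\qquad\mathcal V_j(Z)=\Lambda_j\Big(\frac{Z_j}{M_{t_{j-1}}}\Big).$$
Then $\mathcal V_j(Z)$ is an $\mathcal H_j$-martingale with mean $\mathsf QZ$. With $C_0=\Lambda_1(Z_0)-\mathsf QZ$ and $C_j=\Lambda_j(e_j)$, telescoping gives
$$\mathcal V_k(Z)-\mathsf QZ=\sum_{j=0}^kC_j+\sum_{j=1}^{k-1}D_j(Z_j/M_{t_j}).\tag{4.2}$$
The first sum is the error due to the initial sample and the motion, and the second is the error due to branching. Both are sums of martingale differences. For $q\ge1$, we localize with the events
$$E_j=\{\eta_l\le q\text{ and }m_{l-1}\le2n\text{ for }1\le l\le j\}\in\mathcal H_j,\qquad E_0=\Omega .$$

**Lemma 4.1.** *Let $\Psi_j$ be $\mathcal B_{t_j}$-measurable and let $I\subset\{1,\dots,J\}$ be an interval. With $K$ depending on $q$,*
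$$N^2\mathbb E^y\big(|D_j(\Psi_j)|^41_{E_j}\big)\le K\delta^2(1+\|z_j\|_{12}^6)\|\Psi_j\|_{12}^4,\tag{4.3}$$
$$N^2\mathbb E^y\Big|\sum_{j\in I}D_j(\Psi_j)1_{E_j}\Big|^4\le K(\delta|I|)^{3/2}\max_{j\in I}\|\Psi_j\|_{12}^4,\tag{4.4}$$
$$N\,\mathbb E^y\Big|C_0+\sum_{j=1}^kC_j1_{E_{j-1}}\Big|^2\le\sqrt\delta\|Z\|_2^2+q\|Z\|_2\Big(\delta\sum_{j=1}^k\|e_j\|_2^2\Big)^{1/2}.\tag{4.5}$$
*These bounds also hold for variables with values in a separable Hilbert space.*

*Proof.* Let $\bar z_j$ be the average of the $z_j^i$. Then
$$\eta_j(w_j^i-1)=\eta_{j-1}\sqrt\delta\,(z_j^i-\bar z_j).\tag{4.6}$$
On $E_j$ we have $\Lambda_j(1)\le2q$. By Lemma 3.1 and Hölder's inequality, on this event
$$\begin{aligned}N^2\mathbb E^y(D_j(\Psi_j)^4\mid\mathcal H_j)&\le K\delta^2\Big(\Lambda_j(|z_j-\bar z_j|\Psi_j^2)^2+N^{-1}\Lambda_j(|z_j-\bar z_j|\Psi_j^4)\Big)\\&\le K\delta^2\Lambda_j(1+z_j^6+\Psi_j^6).\end{aligned}$$
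Now (4.1), the Cauchy–Schwarz inequality and homogeneity in $\Psi_j$ give (4.3). In the Hilbert space case, apply the scalar bound to the inner product of $\Psi_j$ with a standard cylindrical Gaussian vector, and average over that vector.

By the inequalities of Burkholder and Minkowski, the left side of (4.4) is at most
$$K\Big(\delta\sum_{j\in I}(1+\|z_j\|_{12}^3)\|\Psi_j\|_{12}^2\Big)^2.$$
Hölder's inequality and (2.1) give (4.4).

Finally, $\mathbb E^y|C_0|^2\le\|Z\|_2^2/n$. The particles move independently under $P^y$, so (4.1) gives
$$\mathbb E^y(|C_j|^21_{E_{j-1}})\le\frac qn\mathsf Q(M_{t_{j-1}}|e_j|^2)\le\frac qn\|Z_j-Z_{j-1}\|_2\|e_j\|_2 .$$
Summing, and using $\sum_j\|Z_j-Z_{j-1}\|_2^2\le\|Z\|_2^2$, proves (4.5). □

We apply the lemma to variables satisfying
$$|Z|\le\Theta\min_{0\le j<k}M_{t_j}\tag{4.7}$$
for some $\Theta\in L^{12}(\mathsf Q)$. In this case $\|Z\|_2$, $\|e_j\|_2$ for $j\le k$, and $\|Z_j/M_{t_j}\|_{12}$ for $j<k$ are all at most $2\|\Theta\|_{12}$. Thus both localized sums in (4.2) have $L^2(P^y)$ norm at most $K\|\Theta\|_{12}N^{-1/2}$.

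**Lemma 4.2.** *We have $\lim_{q\to\infty}\liminf_nP^y(E_J)=1$, and $\max_{j\le J}|m_j/n-1|\to0$ in $P^y$-probability.*

*Proof.* Let $\tau$ be the first $j$ with $|m_j/n-1|>1/2$, or $J$ if that is smaller. Put $\underline M=\inf_tM_t>0$. Since $\underline M\le M_{t_j}\le R$,
$$\mathcal V_j(\underline M)\le\Lambda_j(a_j)=\eta_jm_{j-1}/n\le\mathcal V_j(R).$$
The maximal inequality gives $P^y(E_\tau^c)\le2\mathsf Q(R)/q$.

The variable $\underline M$ satisfies (4.7) with $\Theta=1$ and $k=J$. Use Doob's inequality for the localized sums, and then let $q\to\infty$. This gives $\max_{j\le\tau}|\mathcal V_j(\underline M)-\mathsf Q\underline M|\to0$ in probability. Hence $\min_{j\le\tau}\eta_j\ge\mathsf Q\underline M/2$ with probability tending to one.

By Lemma 3.1 and (4.6), the predictable bracket of the martingale $m_j/n$ at time $\tau$ is at most
$$\frac{4\delta}N\sum_{j\le\tau}\frac{\Lambda_j(|z_j|)}{\eta_j}.$$
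This tends to zero in probability, by (4.1) and (2.1). Therefore $\max_{j\le\tau}|m_j/n-1|\to0$ in probability, and $P^y(\tau=J)\to1$. □

**Theorem 4.3.** *Assume (H), $\delta\to0$ and $N\to\infty$. For (Ind), and for the sequential mechanism in any order, the sequence $\sqrt N\langle V_t^n-V_t,f\rangle$ is tight for every $t\le T$ and every real admissible $f$.*

*Proof.* Take $k=[t/\delta]+1$ and $Z=M_tf(X_t)$. The left side of (4.2) is then $\langle V_t^n-V_t,f\rangle$, and (4.7) holds with $\Theta=R|f(X_t)|$. Lemmas 4.1 and 4.2 give tightness under $P^y$ for almost every $y$, hence under $P$. Thus every subsequence has a tight subsequence, which proves the claim. □

We also record the equation for the error. Put
$$Lf=\tfrac12\operatorname{tr}\big((\sigma\sigma^*+cc^*)\nabla^2f\big)+\nabla^*f\,b,\qquad Af=\nabla^*f\,c+hf .$$
Let $\mathcal D$ be the set of $f\in C^2(\mathbb R^d)$ for which $f$, $Lf$, $\nabla^*f\sigma$ and $\nabla^*fc$ are admissible. It contains the constants and the Schwartz space $\mathcal S$.

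For $f\in\mathcal D$, apply Itô's formula to $M_tf(X_t)$ and integrate against $\mathsf Q$. Lemma 2.1 justifies the stochastic Fubini theorem and shows that the $dB$ integral has mean zero. The result is the Zakai equation. Subtracting it from Itô's formula for the particles, we get, under $P$,
$$\langle U_t^n,f\rangle=\langle U_0^n,f\rangle+\int_0^t\langle U_s^n,Lf\rangle ds+\int_0^t\langle U_s^n,Af\rangle dY_s+\mathcal R_t^{n,f}+\mathcal N_t^{n,f}.\tag{4.8}$$
Here $\mathcal R^{n,f}$ is the continuous local martingale formed by the $dB^i$ integrals, and
$$\mathcal N_t^{n,f}=\sqrt N\sum_{0<t_j\le t}D_j(f(X_{t_j})).$$
Formulas (4.1) and (4.8) hold for every mechanism satisfying (1.2). We use them to prove a converse.

**Theorem 4.4.** *Let $\sigma,\tilde b,c,h$ be bounded and Lipschitz, and suppose that $h$ is not $\pi_0$-a.s. constant. Let the offspring numbers have any nonanticipating joint law satisfying (1.2). If $\delta\to0$ and $\liminf N<\infty$, then for some $t\le T$ the measures $V_t^n$ do not converge weakly to $V_t$ in probability.*

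*Proof.* Pass to a subsequence with $N\le N_0$, and suppose that convergence holds for every $t\le T$. Choose $f\in C_c^2$ with $\langle\pi_0,(h-\pi_0h)f\rangle\ne0$, and write $D_j=D_j(f(X_{t_j}))$.

By (4.1) and Scheffé's lemma, $\langle V_t^n,\varphi\rangle\to\langle V_t,\varphi\rangle$ in $L^1(P)$ for $\varphi\in C_b$. So the $P$-martingale
$$\mathcal M^n_t=\langle V_t^n-V_t,f\rangle-\int_0^t\langle V_s^n-V_s,Lf\rangle ds$$
satisfies $\mathbb E|\mathcal M_T^n|\to0$. Its jumps are the $D_j$. Burkholder's weak type inequality [3] states that $rP([\mathcal M^n]_T>r^2)\le3\mathbb E|\mathcal M_T^n|$. Hence $\sum_{t_j\le T}D_j^2\to0$ in probability.

With $j=[s/\delta]+1$, it follows along a further subsequence that
$$D_j/\sqrt\delta\to0\quad\text{in probability, for almost every }s<T.\tag{4.9}$$
Fix such an $s$, so small that $\langle\pi_s,(h-\pi_sh)f\rangle\ne0$ with probability greater than $3/4$. Put $m=m_{j-1}$, $g_i=(w_j^i-1)/\sqrt\delta$ and
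$$x_n=\frac1m\sum_i|g_i|,\qquad x_n'=\frac{\Lambda_j(a_j)}m\sum_ig_if(X^i_{t_j}).$$

By (4.1) and continuity of $M_t\varphi(X_t)$ in $L^1(P)$, we have $V^n_{t_{j-1}}\to V_s$ and $\Lambda_j(a_j)\to\langle V_s,1\rangle$ in probability. Condition on the history of the particles and of $Y$ up to $t_{j-1}$. The vector $G_j=(Y_{t_j}-Y_{t_{j-1}})/\sqrt\delta$ is then standard Gaussian. The variables
$$z_j^i-\langle h(X^i_{t_{j-1}}),G_j\rangle_H\quad\text{and}\quad f(X^i_{t_j})-f(X^i_{t_{j-1}})$$
have conditional second moments at most $K\delta$. Hence the conditional law of $(x_n,x_n')$ converges in probability to the law, in $G$, of
$$\big(\langle\pi_s,|\zeta|\rangle,\ \langle V_s,\zeta f\rangle\big),\qquad\zeta=\langle h-\pi_sh,G\rangle_H .$$

The centred Gaussian element $\zeta$ of $L^2(\pi_s)$ charges every ball around zero. For observations in a set of probability greater than $3/4$, the second coordinate is a nondegenerate normal variable. So there is $\kappa>0$ such that, with probability greater than $2/3$, the limit law gives mass greater than $\kappa$ to the open set
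$$O=\{(x,x'):x<1/(4N_0),\ |x'|>\kappa\}.$$
Since $\mathbb Em=n$, we have $P(m\le2n)\ge1/2$. Therefore
$$\liminf_nP\big((x_n,x_n')\in O,\ m\le2n\big)\ge\kappa/6 .$$

On this event $\sum_i|w_j^i-1|\le1/2$. By (1.2) and the union bound, every $\xi_j^i$ equals one with conditional probability at least $1/2$. In that case $D_j=-\sqrt\delta\,x_n'$. Thus $\liminf_nP(|D_j|>\kappa\sqrt\delta)\ge\kappa/12$, which contradicts (4.9). □

## 5. A central limit type theorem

We now assume (H) and (S), and use one of (Ind), (Ran) and (Par). We return to the subsequence and the fixed path $y$ chosen at the start of Section 4.

For $z,\Psi\in L^{12}(\mathsf Q)$, let $\mu_s(z,\Psi)$ be the law of $(z,\Psi)$ under $M_s\mathsf Q/\langle V_s,1\rangle$. Define
$$\Gamma_s(\Psi)=\mathbb E_G\,\Gamma\big(\mu_s(\langle h(X_s),G\rangle_H,\Psi)\big).$$
This is a quadratic form in $\Psi$, and we denote its polarization by $\Gamma_s(\cdot,\cdot)$. If $\Psi=\psi(X_s)$, we write $\Gamma_s(\psi)$. It is obtained by evaluating (1.3) under $\pi_s$ with $g=\langle h-\pi_sh,G\rangle_H$ and averaging over $G$. For (Ind),
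$$\Gamma_s(\psi)=\sqrt{2/\pi}\,\langle\pi_s,|h-\pi_sh|_H\,\psi^2\rangle.\tag{5.1}$$

**Lemma 5.1.** *Let $(\Psi_s)_{s\le T}$ be $\mathcal B_s$-adapted. Suppose that $s\mapsto\Psi_s\in L^{12}(\mathsf Q)$ is bounded, and continuous off a finite set. Then, under $P^y$, $\sqrt N\sum_{0<t_j\le T}D_j(\Psi_{t_j})$ converges to a centred normal law of variance $\int_0^T\langle V_s,1\rangle^2\Gamma_s(\Psi_s)ds$.*

*Proof.* The martingale central limit theorem [16, Corollary 3.1] gives this conclusion if, in probability, the conditional variances add up in the limit to the stated constant and the conditional fourth moments add up to zero. Square integrability is obtained by stopping. The fourth moment condition follows from (4.3), (2.1) and Lemma 4.2.

For the variances, put
$$\gamma_j=\delta^{-1}N\,\mathbb E^y\big(D_j(\Psi_{t_j})^2\mid\mathcal H_j\big),\qquad F(s,z)=\langle V_s,1\rangle^2\Gamma(\mu_s(z,\Psi_s)).$$
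The function $F$ is continuous off finitely many values of $s$, and $|F(s,z)|\le K\|z\|_{12}$. By Lemma 2.2, $\delta\sum_{t_j\le T}F(t_j,z_j)$ converges to the stated variance. It remains to compare $\gamma_j$ with $F(t_j,z_j)$.

Consider any sequence $j=j(n)$ such that $(t_j,z_j)\to(s,z)$, where $\Psi$ is continuous at $s$. For bounded continuous $\varphi$, the variable $Z=M_{t_{j-1}}\varphi(z_j,\Psi_{t_j})$ satisfies (4.7) with $k=j$ and $\Theta=R\sup|\varphi|$. Lemmas 4.1 and 4.2 give
$$\Lambda_j\big(\varphi(z_j,\Psi_{t_j})\big)\to\mathsf Q\big(M_s\varphi(z,\Psi_s)\big)\quad\text{in probability}.$$
By (4.1), $\Lambda_j(z_j^6+\Psi_{t_j}^6)$ has bounded mean. So the empirical law of $(z_j^i,\Psi^i_{t_j})$ converges to $\mu_s(z,\Psi_s)$ in $\mathcal W_4$, in probability.

In particular $\bar a_j=1+\sqrt\delta\,\bar z_j\to1$. Taking $\varphi=1$ and using Lemma 4.2, we also get $\eta_j\to\langle V_s,1\rangle$. Now apply Proposition 3.2 along almost surely convergent subsequences, with $g_i=(z_j^i-\bar z_j)/\bar a_j$ and $\psi_i=\Psi^i_{t_j}$. Since $\gamma_j=\eta_j^2N^{-1}\mathbb E^y(\Xi^2\mid\mathcal H_j)$, we obtain $\gamma_j-F(t_j,z_j)\to0$ in probability.

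By compactness, this convergence is uniform over the indices for which $(t_j,z_j)$ lies in a fixed compact set avoiding the exceptional times. By Lemma 2.2, that set can be chosen so that the remaining indices have arbitrarily small $\rho_n$-mass for large $n$. Moreover, (4.3) and (2.1) give
$$\sup_n\ \delta\sum_j\big(\mathbb E^y(\gamma_j^21_{E_j})+F(t_j,z_j)^2\big)<\infty .$$
Hence $\delta\sum_j\mathbb E^y(|\gamma_j-F(t_j,z_j)|1_{E_j})\to0$. Lemma 4.2 removes the localization. □

For admissible $f$ and $s\le t$, the Markov property defines a function $\psi_s^{t,f}$, depending on $y$, by
$$\psi_s^{t,f}(X_s)=M_s^{-1}\,\mathsf Q\big(M_tf(X_t)\mid\mathcal B_s\big).\tag{5.2}$$
It takes the place of the solution of the backward SPDE in [11]. Martingales of $(\mathcal B_s)$ are continuous, and (5.2) has $L^p$ norm at most $\|Rf^*\|_p$ for every $p$. So (5.2) is continuous in $s$ in every $L^p(\mathsf Q)$. No regularity in the space variable is needed.

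**Theorem 5.2.** *Assume (H) and (S), and let the mechanism be (Ind), (Ran) or (Par). Take finitely many pairs $(t,f)$ with $t\le T$ and $f$ real and admissible. The conditional law, given $Y$, of the variables $\langle U_t^n,f\rangle$ converges weakly, in probability, to the law of a centred Gaussian family $\langle U_t,f\rangle$ with*
$$\operatorname{Cov}\big(\langle U_t,f\rangle,\langle U_{t'},f'\rangle\mid Y\big)=\int_0^{t\wedge t'}\langle V_s,1\rangle^2\,\Gamma_s\big(\psi_s^{t,f},\psi_s^{t',f'}\big)ds .$$
*This holds under both $P$ and $P_0$.*

*Proof.* It suffices to prove convergence for almost every $y$ along the subsequences given by Lemma 2.2. Use (4.2) with $Z=M_tf(X_t)$ and $k=[t/\delta]+1$, and let $\Psi_s$ denote (5.2). For $j\le k$,
$$e_j=\frac{M_{t_j\wedge t}}{M_{t_{j-1}}}\Psi_{t_j\wedge t}-\Psi_{t_{j-1}} .$$
The ratios are bounded by $R$ and tend to one uniformly in $j$, and $\Psi$ is uniformly continuous in $L^4(\mathsf Q)$. Hence $\max_{j\le k}\|e_j\|_2\to0$. By (4.5) and Lemma 4.2,
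$$\langle U_t^n,f\rangle-\sqrt N\sum_{0<t_j\le t}D_j(\Psi_{t_j})\to0\quad\text{in }P^y\text{-probability}.$$
Apply Lemma 5.1 to linear combinations of the processes $1_{\{s\le t\}}\psi_s^{t,f}(X_s)$, and use the Cramér–Wold device.

The particles have the same conditional law given $Y$ under $P$ and $P_0$, and the two measures are equivalent on $[0,T+1]$. This proves the last assertion. □

For $f\in\mathcal D$, the processes $1_{\{s\le t\}}f(X_s)$ may be included in these linear combinations. So the finite-dimensional laws of $\mathcal N^{n,f}$ converge jointly with those of $U^n$. Given $Y$, the limit $\mathcal N$ is centred Gaussian, has independent increments, and satisfies
$$\operatorname{Cov}(\mathcal N_t^f,\mathcal N_t^{f'}\mid Y)=\int_0^t\langle V_s,1\rangle^2\Gamma_s(f,f')ds .\tag{5.3}$$
We now pass to processes. We identify $Y$ with its coordinates in an orthonormal basis of $H$.

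**Theorem 5.3.** *Under the assumptions of Theorem 5.2, let $f_1,f_2,\ldots\in\mathcal D$. Then*
$$\big(Y,\langle U^n,f_l\rangle,\mathcal N^{n,f_l}\big)_{l\ge1}\Longrightarrow\big(Y,\langle U,f_l\rangle,\mathcal N^{f_l}\big)_{l\ge1}$$
*in the Skorokhod topology on $[0,T]$, and the limit is continuous. Also $U^n\Rightarrow U$ in $D([0,T],\mathcal S')$. If $f$, $Lf$ and all coordinates of $Af$ belong to $\mathcal D$, then*
$$\langle U_t,f\rangle=\int_0^t\langle U_s,Lf\rangle ds+\int_0^t\langle U_s,\nabla^*fc+hf\rangle dY_s+\mathcal N_t^f,\tag{5.4}$$
*where the stochastic integral is the sum, in probability, of the coordinate integrals.*

*Proof.* The finite-dimensional laws converge jointly with $Y$, by the conditional convergence just proved. We show that each term of (4.8) is $C$-tight, that is, tight with continuous limit points. We again work along a subsequence from Lemma 2.2. Note that $C$-tightness under almost every $P^y$ implies $C$-tightness under $P$.

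The initial term has second moment $O(\sqrt\delta)$. With $j=[s/\delta]+1$,
$$\langle\mathcal R^{n,f}\rangle_T=\sqrt\delta\int_0^T\eta_{j-1}\Lambda_j\big((M_s/M_{t_{j-1}})^2|\nabla^*f\sigma(X_s)|^2\big)ds .$$
This tends to zero in probability, by (4.1) and Lemma 4.2.

By (4.4) and Kolmogorov's criterion [2], the linear interpolation of the localized version of $\mathcal N^{n,f}$ is tight in the space of continuous paths. So $\mathcal N^{n,f}$ is $C$-tight.

Let $\varphi$ be $Lf$ or $Af$. On $E_J$, formula (4.2) writes $\langle U_s^n,\varphi\rangle$ as the sum of a localized motion term and a localized branching term. By (4.5), the proof of Theorem 5.2 and dominated convergence, the first tends to zero in $L^2(ds\otimes P^y)$. By (4.4), the second is bounded in $L^4(ds\otimes P^y)$. Hence $\int_0^\cdot|\langle U_s^n,\varphi\rangle|^2ds$ is $C$-tight. The drift in (4.8) is then $C$-tight by the Cauchy–Schwarz inequality. So is the $dY$ integral, which under $P$ is a Brownian motion run with a $C$-tight clock.

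This proves the first assertion. By Mitoma's theorem [18], tightness of $\langle U^n,f\rangle$ for every $f\in\mathcal S$ implies tightness in $D([0,T],\mathcal S')$. This proves the second.

For (5.4) we use [17, Theorem 2.2]: if adapted càdlàg integrands converge in the Skorokhod topology jointly with a Brownian integrator, then their integrals converge jointly with them. This handles the first $r$ coordinates of $Af$. Let $\varphi_r$ be the remaining part of $Af$. By Lemma 4.1,
$$\mathbb E^y\Big(1_{E_J}\int_0^T|\langle U_s^n,\varphi_r\rangle|_H^2ds\Big)\le K\int_0^T\big\|R\,|\varphi_r(X_s)|_H\big\|_{12}^2ds .$$
The right side does not depend on $n$ and tends to zero as $r\to\infty$. By Lemma 4.2, the remaining integral is negligible in probability as $n\to\infty$ and then $r\to\infty$. The same estimate shows that the series of limiting coordinate integrals is Cauchy in probability. Passing to the limit in (4.8) gives (5.4). □

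For (Ind), formulas (5.1), (5.3) and (5.4) give the equation of [11, Theorem 4.3]. We finish with the optimal filter.

**Theorem 5.4.** *Under the assumptions of Theorem 5.2, let $t\le T$ and let $f$ be real and admissible. Given $Y$, the law of $\sqrt N\langle\pi_t^n-\pi_t,f\rangle$ converges weakly, in probability, to the centred normal law of variance*
$$\int_0^t\frac{\langle V_s,1\rangle^2}{\langle V_t,1\rangle^2}\,\Gamma_s\big(\psi_s^{t,f}-\langle\pi_t,f\rangle\psi_s^{t,1}\big)ds .$$
*The variance for (Par) is at most that for (Ind), and at most that for (Ran).*

*Proof.* We have
$$\sqrt N\langle\pi_t^n-\pi_t,f\rangle=\frac{\langle U_t^n,f\rangle-\langle\pi_t,f\rangle\langle U_t^n,1\rangle}{\langle V_t^n,1\rangle}.$$
Theorems 4.3 and 5.2 give the limit. The comparison follows from (1.3). □

*Remark 5.5.* Keeping the population constant can increase the error. Let the signal be constant in time and uniform on $\{-1,1\}$, let $h(x)=x$, and put $p=\pi_s(\{1\})\in(0,1)$. The function inside $\Gamma_s$ in Theorem 5.4 has $\pi_s$-mean zero. For $f(1)\ne f(-1)$, it is therefore a nonzero multiple of $\psi=1_{\{1\}}-p$. From (1.3),
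$$\frac{\Gamma_s(\psi)}{\sqrt{2/\pi}\;p(1-p)}=\begin{cases}2\big(p^2+(1-p)^2\big)&\text{for (Ind)},\\ 4/3&\text{for (Ran) with }n\delta\to\infty,\\ 2&\text{for (Ran) with }n\delta\to0,\\ 0&\text{for (Par)}.\end{cases}$$
Thus, for $\delta=n^{-2\alpha}$ with $1/2<\alpha<1$, the asymptotic variance for (Ran) is almost surely strictly larger than that for (Ind), at every $t>0$. In the same example, the asymptotic variance for (Par) vanishes on the scale $N^{-1/2}$.
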